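\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\APS}{\mathsf{APS}}
\newcommand{\MES}{\mathsf{MES}}
\newcommand{\XOS}{\mathsf{XOS}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\title{Optimal Ex-ante Share Guarantees with Constant Ex-post Guarantees for Fractionally Subadditive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study lotteries over allocations of indivisible goods to equally entitled agents with fractionally subadditive ($\XOS$) valuations. Without any requirement on individual outcomes, the best constant fraction of the maximin share ($\MMS$) that can be guaranteed in expectation is $1-1/e$. Akrami, Mehlhorn, Seddighin and Shahkarami obtained $1/4$-$\MMS$ in expectation together with $1/8$-$\MMS$ in every outcome. We prove that the optimal $1-1/e$ is compatible with the same ex-post guarantee of $1/8$, for any number of agents. We also settle the corresponding question for the larger maximum expectation share ($\MES$). There is always a lottery that is $1/2$-$\MES$ ex-ante and $1/6$-$\MMS$ ex-post, and no constant above $1/2$ is compatible with a positive ex-post guarantee. The best previous ex-ante ratios with a constant ex-post guarantee were $5/16$ for $\MMS$ and $4/27$ for $\MES$. Both theorems also hold with the anyprice share in place of $\MMS$. They are existence results, and we do not claim that the ex-post constants are optimal.
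\end{abstract}

\section{Introduction}

Suppose that a set $\M$ of indivisible goods is to be divided among $n$ agents with equal claims, and that agent $i$ values a bundle $S$ at $v_i(S)$. A standard measure of what she deserves is Budish's \emph{maximin share} \cite{Bud11},
\[
\MMS_i=\max_{(P_1,\dots,P_n)}\ \min_{1\le j\le n}v_i(P_j),
\]
where the maximum is over partitions of $\M$. We consider \emph{fractionally subadditive} ($\XOS$) valuations, which are maxima of nonnegative additive functions and include all monotone submodular valuations. For this class, some allocation always gives everyone $5/16$ of her maximin share \cite{LS26}, and no fraction above $1/2$ can be guaranteed \cite{GHS22}.

A lottery can do better in expectation (\emph{ex-ante}). Let the agents arrive in random order, and let each take what is left of a random bundle from her own maximin partition. Every agent then expects at least $1-1/e$ of her share, and this constant is optimal \cite{Fei09,FG25}. The realized outcome (\emph{ex-post}), however, can be very unfair. With $n$ interchangeable goods and $n$ agents who want one each, this lottery typically leaves more than a third of the agents with nothing when $n$ is large.

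Akrami, Mehlhorn, Seddighin and Shahkarami \cite{AMSS23} began the study of lotteries with both kinds of share guarantee for $\XOS$ valuations. Their lottery is $1/4$-$\MMS$ ex-ante and $1/8$-$\MMS$ ex-post, and they asked whether better simultaneous guarantees exist. To our knowledge, the best ex-ante ratio known to be compatible with a constant ex-post ratio is still the deterministic $5/16$. Feige \cite{Fei26} studied the question for a larger ex-ante benchmark, the \emph{maximum expectation share} ($\MES$). Here too $1-1/e$ is optimal when outcomes are unconstrained, and he obtained $4/27$ together with $4/17$-$\MMS$ ex-post.

How much ex-ante value must be given up to protect every agent in every outcome? We answer this question for both benchmarks. For $\MMS$ the optimal constant does not drop at all. For $\MES$ it drops from $1-1/e$ to exactly $1/2$. See Table~\ref{tab}.

\begin{table}[h]
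\centering\small
\begin{tabular}{|l|c|c|}
\hline
& Ex-ante & Ex-post\\ \hline\hline
Akrami et al.\ \cite{AMSS23} & $1/4$-$\MMS$ & $1/8$-$\MMS$\\
Li and Sun \cite{LS26} (deterministic) & $5/16$-$\MMS$ & $5/16$-$\MMS$\\
Theorem~\ref{thm:mms} & $(1-1/e)$-$\MMS$ (optimal) & $1/8$-$\MMS$\\ \hline
Feige \cite{Fei26} & $4/27$-$\MES$ & $4/17$-$\MMS$\\
Theorem~\ref{thm:mes} & $1/2$-$\MES$ (optimal) & $1/6$-$\MMS$\\ \hline
\end{tabular}
\caption{Simultaneous guarantees for $\XOS$ valuations. ``Optimal'' means the largest constant, independent of $n$, that is compatible with a positive ex-post ratio.}
\label{tab}
\end{table}

\subsection{Our Results and Techniques}

We state our results for the anyprice share ($\APS$), which satisfies $\MMS_i\le\APS_i\le\MES_i$. The definitions are in Section~\ref{sec:prelim}.

\subsection*{The Maximin Share Ex-ante}

\begin{restatable}{theorem}{thmMMS}\label{thm:mms}
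Every instance with $\XOS$ valuations and equal entitlements has a randomized allocation that is $(1-1/e)$-$\APS$ ex-ante and $1/8$-$\APS$ ex-post. In particular, it is $(1-1/e)$-$\MMS$ ex-ante and $1/8$-$\MMS$ ex-post.
\end{restatable}

The difficulty is that $1-1/e$ leaves no slack. We cannot set goods aside to protect unlucky agents, since this would cost a constant factor ex-ante. Nor can we mix two lotteries, since the mixture inherits the worse ex-post guarantee.

Instead, we give each agent a \emph{proxy} valuation with two terms: a multiple of her true valuation, and a bounded term that rewards her for staying above the ex-post threshold. A budget determines the weights of the two terms. A fixed-point argument chooses the budgets together with a lottery over allocations that maximize total proxy value. Each agent's proxy value respects her budget only in expectation. But all outcomes maximize the same objective, so they all have the same total. This bounds the cost of moving goods to a poor agent in \emph{every} outcome, and yields the ex-post guarantee.

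For the ex-ante guarantee, we show that a shortfall would make the total proxy value smaller than that of one of two random allocations. Both give priority to the agents with large weights. The surplus of these agents pays for protecting the others.

\subsection*{The Maximum Expectation Share Ex-ante}

\begin{restatable}{theorem}{thmMES}\label{thm:mes}
Every instance with $\XOS$ valuations and equal entitlements has a randomized allocation that is $1/2$-$\MES$ ex-ante and $1/6$-$\APS$ ex-post. In particular, it is $1/6$-$\MMS$ ex-post.
\end{restatable}

As in \cite{Fei26}, agents first pick valuable single goods in a random order. The transformation of \cite{Fei26} then runs a deterministic algorithm, so its ex-ante ratio cannot exceed its ex-post ratio. We run our fixed-point construction instead. We also lower each agent's target in the second phase by the surplus that the first phase can bring her.

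Section~\ref{sec:upper} gives elementary examples showing that both ex-ante constants are optimal.

\subsection{Further Related Work}

\paragraph*{Fractionally subadditive valuations.}
Ghodsi et al.\ \cite{GHS22} obtained $1/5$-$\MMS$ by maximizing capped welfare. The ratio was later raised in \cite{SS24}, to $3/13$ in \cite{AMSS23}, to $4/17$ in \cite{FG25}, and to $5/16$ in \cite{LS26}. For arbitrary entitlements, $1/4$-$\APS$ allocations exist \cite{PM27}. These ex-post ratios are larger than ours, but they do not come with a separate ex-ante guarantee.

\paragraph*{Best-of-both-worlds fairness.}
For additive valuations, ex-ante envy-freeness is compatible with ex-post EF1 \cite{AFSV24}, and ex-ante proportionality with ex-post $1/2$-$\MMS$ \cite{BEF22}. For subadditive valuations, Feige and Fine \cite{FF26} obtain $1/17$-$\MES$ ex-ante with $1/8$-$\MMS$ ex-post.

\paragraph*{Origins of our tools.}
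The exchange argument of Lemma~\ref{lem:price} and the splitting of bundles come from \cite{GHS22,AMSS23}. Potentials that are flat below the target appear in \cite{LS26}, maxima of affine functions are used as proxies in \cite{CF26}, and \cite{PM27} treats large goods within a potential argument. The random allocations that we compare against are variants of the classical rounding for $\XOS$ welfare \cite{DS06,Fei09}. Choosing welfare weights by a fixed point goes back to Negishi \cite{Neg60}, and budgets that hold in expectation go back to Hylland and Zeckhauser \cite{HZ79}.

\section{Preliminaries}\label{sec:prelim}

The agents are $1,\dots,n$, and the set $\M$ of goods is finite. We write $v(g)$ for $v(\{g\})$ and $a^+$ for $\max\{a,0\}$. All additive functions are nonnegative. A valuation $v$ is $\XOS$ if it is the maximum of finitely many additive functions. It is then monotone and subadditive, and every set $S$ has a \emph{supporting function}: an additive $u\le v$ with $u(S)=v(S)$.

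An allocation $\A=(\A_1,\dots,\A_n)$ consists of disjoint bundles. Unallocated goods can be handed out arbitrarily at the end. A randomized allocation, or lottery, is a distribution $\R$ over allocations, and we put $v_i(\R)=\E_{\A\sim\R}\,v_i(\A_i)$.

\subsection{Ex-ante and Ex-post Fairness Guarantees}

A random bundle $B$ is \emph{$s$-spread} if $\Pr[g\in B]\le s$ for every good $g$.

\begin{definition}[Shares \cite{BEF24,BF24}]
The \emph{anyprice share} $\APS_i$ is the largest $z$ such that some $1/n$-spread random bundle $B$ always satisfies $v_i(B)\ge z$. The \emph{maximum expectation share} $\MES_i$ is the largest value of $\E\,v_i(B)$ over $1/n$-spread random bundles.
\end{definition}

A uniformly random part of a partition into $n$ parts is $1/n$-spread, so $\MMS_i\le\APS_i\le\MES_i$. In \cite{Fei26}, $\MES$ is defined using only random bundles of this form, which can give a smaller value. Our results on $\MES$ hold under either definition.

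\begin{definition}
For a share $\mathsf{S}$, a lottery $\R$ is \emph{$c$-$\mathsf{S}$ ex-ante} if $v_i(\R)\ge c\,\mathsf{S}_i$ for all $i$. It is \emph{$c$-$\mathsf{S}$ ex-post} if $v_i(\A_i)\ge c\,\mathsf{S}_i$ for all $i$ and all $\A$ in its support.
\end{definition}

\begin{observation}\label{obs:remove}
A $1/n$-spread bundle avoids a given set of $k<n$ goods with probability at least $1-k/n$. Conditioned on this event, it is therefore $1/(n-k)$-spread.
\end{observation}

\subsection{Proxy Valuations}

\begin{definition}
A \emph{proxy} is a set function that is the maximum of finitely many functions $S\mapsto c+u(S)$, where $c\ge0$ and $u$ is additive.
\end{definition}

Maxima and nonnegative combinations of proxies are proxies. If $v$ is $\XOS$ and $r>0$, then $\min\{r,v\}$ is $\XOS$: to support it at $S$, restrict a supporting function of $v$ to $S$ and scale it down. Considering the affine function that attains $F(S)$ gives the following.

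\begin{observation}\label{obs:keep}
Let $F$ be a proxy and $s\in[0,1]$. If a random subset $S'$ of $S$ contains each good of $S$ with probability at least $s$, then $\E\,F(S')\ge sF(S)$.
\end{observation}

\begin{lemma}\label{lem:price}
Let $F_1,\dots,F_n$ be proxies, and let $\A$ maximize $\sum_jF_j(\A_j)$, with maximum $\Phi$. For every agent $i$ there is an additive price function $p$ such that
\[
p(\M)\le\Phi-F_i(\A_i)\qquad\text{and}\qquad p(S)\ge F_i(S)-F_i(\A_i)\quad\text{for all }S\subseteq\M.
\]
\end{lemma}
\begin{proof}
For $j\ne i$, let $c_j+u_j$ attain $F_j(\A_j)$, and put $p(g)=u_j(g)$ for $g\in\A_j$. All other goods have price zero. The first inequality follows from $c_j\ge0$. Now replace $\A_i$ by $S$, and remove $S$ from the other bundles. The other agents lose at most $p(S)$ in total, so the second inequality follows from the optimality of $\A$.
\end{proof}

\begin{definition}[Safety function]\label{def:safe}
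Let $v$ be $\XOS$ and $0<y<r$. The \emph{safety function with levels $(y,r)$} is
\[
f(S)=\begin{cases}1&\text{if $v(g)\ge y$ for some $g\in S$,}\\[2pt]
\min\bigl\{1,\ (v(S)-y)^+/(r-y)\bigr\}&\text{otherwise.}\end{cases}
\]
Its \emph{offset} is $\theta=y/(r-y)$.
\end{definition}

Thus $f(S)=0$ if $v(S)<y$, and $f(S)=1$ if $v(S)\ge r$. Moreover, $\theta+f$ is a proxy. Indeed, $(r-y)(\theta+f(S))$ is the maximum of $y$, of $\min\{r,v(S)\}$, and of $r\cdot\mathbf 1[g\in S]$ over the goods $g$ with $v(g)\ge y$.

\begin{lemma}\label{lem:fixed}
Let $X\subseteq\mathbb{R}^n$ be nonempty, compact and convex, and let $\sigma\in\mathbb{R}^n$. For $x\in X$, let $F_1^x,\dots,F_n^x$ be proxies whose values depend continuously on $x$. There exist $x\in X$ and a lottery $\R$ such that
\begin{enumerate}
\item[(a)] every allocation in the support of $\R$ maximizes $\sum_iF_i^x(\A_i)$;
\item[(b)] $x$ maximizes $\sum_i(\sigma_i-v_i(\R))\,x_i'$ over $x'\in X$.
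\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Delta$ be the simplex of lotteries. Map $(x,\R)\in X\times\Delta$ to the set of pairs $(x',\R')$ in which $x'$ maximizes $\sum_i(\sigma_i-v_i(\R))x'_i$ and $\R'$ maximizes $\E_{\A\sim\R'}\sum_iF_i^x(\A_i)$. Both objectives are jointly continuous, and each is linear in the variable being optimized. So the correspondence has nonempty convex values and a closed graph. By Kakutani's theorem \cite{Kak41}, such a correspondence on a compact convex set has a fixed point.
\end{proof}

If $\Phi$ is the maximum in (a), then every outcome of $\R$ has total proxy value $\Phi$. Hence
\begin{equation}\label{eq:total}
\Phi=\sum_i\E_{\A\sim\R}\,F_i^x(\A_i).
\end{equation}

\section{Upper Bounds on the Ex-ante Guarantee}\label{sec:upper}

The first example is standard (see \cite{Fei09,FG25}). For $n=2$ it gives the bound $3/4$ of \cite{AMSS23}.

\begin{lemma}\label{lem:upper1}
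For every $n$ there is an $\XOS$ instance in which no lottery is $c$-$\MMS$ ex-ante for any $c>1-(1-1/n)^n$.
\end{lemma}
\begin{proof}
Let $\M=\{1,\dots,n\}^n$, let $P_{i,j}=\{g:g_i=j\}$, and let $v_i(S)=\max_j|S\cap P_{i,j}|/n^{n-1}$. Every maximin share equals $1$. Given an allocation, let $j_i$ attain the maximum for agent $i$. The total value is at most $|\bigcup_iP_{i,j_i}|/n^{n-1}=n(1-(1-1/n)^n)$.
\end{proof}

\begin{lemma}\label{lem:upper2}
For every $n\ge2$ there is an $\XOS$ instance in which no lottery with a positive ex-post $\MMS$ ratio is $c$-$\MES$ ex-ante for any $c>n/(2n-1)$.
\end{lemma}
\begin{proof}
The goods form disjoint sets $Y$ and $Z$, with $|Y|=n$ and $|Z|=n-1$. Each agent $i<n$ has $v_i(S)=\min\{1,|S\cap Y|\}$, so $\MMS_i=1$. The last agent has
\[
v_n(S)=\max\bigl\{|S\cap Y|,\ \min\{1,|S\cap Z|\}\bigr\}.
\]
The partition into $Y$ and the singletons of $Z$ shows that $\MES_n\ge(2n-1)/n$. A positive ex-post ratio forces each agent $i<n$ to receive a good of $Y$. So agent $n$ never receives value above $1$.
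\end{proof}

\section{\boldmath $(1-1/e)$-$\MMS$ Ex-ante and $1/8$-$\MMS$ Ex-post}\label{sec:mms}

Let $\alpha=1-1/e$. We ignore agents whose anyprice share is zero, and scale the other valuations so that $\APS_i=1$. Let $f_i$ be the safety function of $v_i$ with levels $(1/8,1/e)$. Let $\theta$ be its offset, and let $K=1+\theta=8/(8-e)$. For a \emph{weight} $\ell\ge0$, define
\[
\eta(\ell)=\Bigl(\frac12-\frac{3\ell}{8}\Bigr)^+,\qquad
F_{i,\ell}=\ell\,v_i+\eta(\ell)\,(\theta+f_i),\qquad
b(\ell)=\alpha\ell+K\eta(\ell).
\]
We call $b(\ell)$ the \emph{budget} of weight $\ell$. Since $3K/8<0.57<\alpha$, the function $b$ is continuous and strictly increasing. On $[0,4/3]$ it is affine, with endpoint values
\[
b_0=\frac{4}{8-e}=0.7573\ldots\qquad\text{and}\qquad b_1=\frac{4\alpha}{3}=0.8428\ldots
\]
For $\ell\ge4/3$ we have $F_{i,\ell}=\ell v_i$ and $b(\ell)=\alpha\ell$. The construction has two steps.

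\begin{enumerate}
\item\label{s1} While a remaining agent values a remaining good at $\alpha$ or more, give it to her and remove both. From now on, $n$ is the number of remaining agents. If $n=0$, stop.
\item\label{s2} On the remaining goods, apply Lemma~\ref{lem:fixed} with $\sigma_i=\alpha$,
\[
X=\Bigl\{x:\ x_i\ge b_0\text{ for all }i,\ \ \sum_ix_i\le n\Bigr\},\qquad F_i^x=F_{i,\,b^{-1}(x_i)}.
\]
Allocate these goods according to the resulting lottery $\R$.
\end{enumerate}

After Step~\ref{s1}, every remaining good is worth less than $\alpha$ to every remaining agent. By Observation~\ref{obs:remove}, each remaining agent $i$ has a $1/n$-spread random bundle $B_i$ of remaining goods with $v_i(B_i)\ge1$ always. Fix the pair $(x,\R)$ from Step~\ref{s2}. Write $\ell_i=b^{-1}(x_i)$, $\eta_i=\eta(\ell_i)$ and $F_i=F_{i,\ell_i}$, and let $\Phi$ be as in \eqref{eq:total}.

\begin{lemma}\label{lem:budget}
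Every agent satisfies $\E_{\R}F_i(\A_i)\le x_i$, and hence $\Phi\le n$. If some agent has $v_i(\R)<\alpha$, then $\sum_jx_j=n$, and every agent $j$ with $\ell_j>0$ has $v_j(\R)<\alpha$.
\end{lemma}
\begin{proof}
We have $\E_{\R}F_i(\A_i)\le\ell_iv_i(\R)+K\eta_i$, which is at most $x_i$ if $v_i(\R)\le\alpha$. If $v_i(\R)>\alpha$, then Lemma~\ref{lem:fixed}(b) forces $x_i=b_0$. So $\ell_i=0$, and the bound holds again. If some coefficient $\alpha-v_i(\R)$ is positive, then (b) forces $\sum_jx_j=n$, and only agents with the largest coefficient can have $x_j>b_0$.
\end{proof}

The bound $\Phi\le n$ already gives the ex-post guarantee.

\begin{lemma}\label{lem:expost}
Every $\A$ in the support of $\R$ satisfies $v_i(\A_i)\ge1/8$ for every remaining agent $i$.
\end{lemma}
\begin{proof}
Suppose that $v_i(\A_i)<1/8$, so that $F_i(\A_i)=\ell_iv_i(\A_i)+\eta_i\theta$. Take the prices $p$ of Lemma~\ref{lem:price}. Since $\E\,p(B_i)\le p(\M)/n$, there is a bundle $B$ with $v_i(B)\ge1$ and $p(B)\le1-F_i(\A_i)/n$.

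We split $B$ into $B'$ and $B''$ with $f_i(B')=f_i(B'')=1$. If $B$ contains a good $g$ with $v_i(g)\ge1/8$, take $B'=\{g\}$. Then $v_i(B'')\ge1-\alpha=1/e$. Otherwise, let $B'$ be a minimal subset of value at least $1/e$. Then $v_i(B'')\ge1-1/e-1/8>1/e$.

Applying Lemma~\ref{lem:price} to both parts, and using subadditivity, gives
\[
p(B)\ge F_i(B')+F_i(B'')-2F_i(\A_i)\ge\ell_i+2\eta_i-2\ell_iv_i(\A_i).
\]
Since $2\eta_i\ge1-3\ell_i/4$, we obtain
\[
2\ell_iv_i(\A_i)\ge\frac{\ell_i}{4}+\frac{F_i(\A_i)}{n}.
\]
For $\ell_i>0$ this contradicts $v_i(\A_i)<1/8$. For $\ell_i=0$ it contradicts $F_i(\A_i)=\theta/2>0$.
\end{proof}

We turn to the ex-ante guarantee. \emph{For the next two lemmas, assume that some remaining agent has $v_i(\R)<\alpha$.} Call agent $i$ \emph{heavy} if $\ell_i>4/3$, and \emph{light} otherwise. By Lemma~\ref{lem:budget}, some agent has $x_i\ge1>b_1$, so a heavy agent exists.

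Let $h$ be the number of heavy agents and $\lambda>4/3$ their average weight. Put $\rho=h/n$ and $\kappa=1-\rho$. Write the average weight of the light agents as $4t/3$ with $t\in[0,1]$, taking $t=0$ if there are none. Put $\mu_i=8\eta_i/7$. The functions $b$ and $\eta$ are affine on $[0,4/3]$, so the averages of $x_i$, $\mu_i$ and $\ell_i+\mu_i$ over the light agents are
\begin{equation}\label{eq:avg}
\bar b=(1-t)b_0+tb_1,\qquad\bar\mu=\tfrac47(1-t),\qquad w=\tfrac47(1-t)+\tfrac43t.
\end{equation}
Lemma~\ref{lem:budget} gives
\begin{equation}\label{eq:short}
\alpha\rho\lambda+\kappa\bar b=1\qquad\text{and}\qquad\sum_{i\text{ heavy}}\E_{\R}F_i(\A_i)<n\alpha\rho\lambda.
\end{equation}
In particular, $\Phi<n$.

\medskip\noindent\textbf{Proof Idea:}
If the heavy agents choose random bundles with priority over the light agents, they keep on average a fraction $(1-e^{-\rho})/\rho$ of their bundles. This exceeds $\alpha$ whenever light agents exist. Since $\R$ maximizes proxy value, the light agents must lose more from such a change than the heavy agents gain. We bound their loss in two ways, and show that it cannot exceed the gain under both bounds.

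\begin{lemma}\label{lem:two}
Let $G=1-e^{-\rho}-\alpha\rho$. Then
\begin{align}
G\,(\lambda-w)&<\kappa\bar\mu/e,\label{eq:A}\\
G\,\lambda&<\kappa\bar b\,(1-e^{-\rho}).\label{eq:B}
\end{align}
\end{lemma}
\begin{proof}
Say that agent $i$ \emph{moves} if she draws $B_i$ independently and takes all of it, removing its goods from their current owners. Put $q=1-1/n$. A good stays with its owner during $k$ moves by other agents with probability at least $q^k$.

We construct two random allocations, each of which has total proxy value at most $\Phi$. Both end with the heavy agents moving in uniformly random order. The number of moves after that of a given heavy agent is uniform on $\{0,\dots,h-1\}$. By Observation~\ref{obs:keep}, the expected total proxy value of the heavy agents is therefore at least
\[
h\lambda\cdot\frac1h\sum_{k=0}^{h-1}q^k=n(1-q^h)\lambda.
\]

\emph{First allocation.} Start with empty bundles. Let the light agents move in uniformly random order, followed by the heavy agents. For a light agent $i$, let $u$ be a supporting function of $B_i$, scaled down so that $u(B_i)=1$. Every $S\subseteq B_i$ has $u(S)\le\min\{1,v_i(S)\}$, so Definition~\ref{def:safe} gives $f_i(S)\ge(u(S)-\frac18)/\frac78$. Hence
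\begin{align*}
F_i(S)&\ge(\ell_i+\mu_i)\,u(S)+K\eta_i-\mu_i\\
&=(\ell_i+\mu_i)\,u(S)+x_i-\alpha(\ell_i+\mu_i)-\mu_i/e.
\end{align*}
The number of moves after hers is uniform on $\{h,\dots,n-1\}$. Summing over all agents gives
\[
\frac\Phi n\ge(1-q^h)\lambda+(q^h-q^n)w+\kappa\bigl(\bar b-\alpha w-\bar\mu/e\bigr).
\]
The first two terms equal $(1-q^h)(\lambda-w)+(1-q^n)w$. Since $\lambda>w$, $q^h\le e^{-\rho}$ and $q^n\le1/e$, this is at least $(1-e^{-\rho})(\lambda-w)+\alpha w$. Comparing with $\Phi/n<1=\alpha\rho\lambda+\kappa\bar b$ gives \eqref{eq:A}.

\emph{Second allocation.} Draw $\A\sim\R$, empty the bundles of the heavy agents, and let only the heavy agents move. Let
\[
\Phi_L=\sum_{i\text{ light}}\E_{\R}F_i(\A_i)\le n\kappa\bar b.
\]
By Observation~\ref{obs:keep} and \eqref{eq:short},
\[
n(1-q^h)\lambda+q^h\Phi_L\le\Phi<n\alpha\rho\lambda+\Phi_L.
\]
Since $\lambda>\kappa\bar b$, it follows that
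\[
\alpha\rho\lambda>(1-q^h)(\lambda-\Phi_L/n)\ge(1-e^{-\rho})(\lambda-\kappa\bar b).
\]
This is \eqref{eq:B}.
\end{proof}

\begin{lemma}\label{lem:num}
Inequalities \eqref{eq:A} and \eqref{eq:B} cannot both hold.
\end{lemma}
\begin{proof}
If $\kappa=0$, then $G=0$ and both read $0<0$. So let $0<\kappa<1$, and put $\gamma=G/(\kappa\rho)$. We have
\[
G=\frac{1+(e-1)\kappa-e^\kappa}{e}=\frac1e\sum_{j\ge2}\frac{\kappa-\kappa^j}{j!},
\qquad\text{so}\qquad
\gamma=\frac1e\sum_{j\ge2}\frac{1+\kappa+\dots+\kappa^{j-2}}{j!}.
\]
The coefficients of $1,\kappa,\kappa^2$ in $\gamma$ are $(e-2)/e$, $(e-\frac52)/e$ and $(e-\frac83)/e$, and all others are positive. Therefore
\begin{equation}\label{eq:gamma}
\gamma\ge0.2642+0.0803\kappa+0.0189\kappa^2\ge0.258+0.1\kappa=0.358-0.1\rho.
\end{equation}
The second inequality holds because the difference of its two sides has negative discriminant.

By \eqref{eq:short}, $\rho\lambda$ equals $Q=(1-\kappa\bar b)/\alpha$. After division by $\kappa$, inequalities \eqref{eq:A} and \eqref{eq:B} state that
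\[
D_1=\gamma(Q-\rho w)-\bar\mu/e\qquad\text{and}\qquad D_2=\gamma Q-\bar b(1-e^{-\rho})
\]
are both negative. For fixed $\rho$, these expressions are affine in $t$ by \eqref{eq:avg}. At the endpoints we have
\[
\begin{array}{lllll}
t=0:& Q\ge0.3838+1.198\rho,& w=4/7,&\bar\mu/e<0.211,&\bar b<0.758,\\[2pt]
t=1:& Q\ge0.2486+4\rho/3,& w=4/3,&\bar\mu=0,&\bar b<0.843.
\end{array}
\]

\emph{Case $\rho\ge1/2$.} We show that $D_1>0$ at both endpoints. At $t=1$ we have $D_1\ge0.2486\,\gamma>0$. At $t=0$,
\[
D_1\ge(0.358-0.1\rho)(0.383+0.626\rho)-0.211.
\]
The right side is concave in $\rho$. It exceeds $0.003$ at $\rho=1/2$ and $0.049$ at $\rho=1$, so it is positive in between.

\emph{Case $\rho\le1/2$.} We show that $D_1+D_2>0$ at both endpoints. Here
\[
1-e^{-\rho}\le\rho-\rho^2/2+\rho^3/6\le\rho-5\rho^2/12.
\]
At $t=0$,
\begin{align*}
D_1+D_2&\ge(0.358-0.1\rho)(0.767+1.82\rho)-0.211-0.758\,(\rho-5\rho^2/12)\\
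&\ge0.063-0.184\rho+0.133\rho^2.
\end{align*}
At $t=1$,
\begin{align*}
D_1+D_2&\ge(0.358-0.1\rho)(0.497+1.33\rho)-0.843\,(\rho-5\rho^2/12)\\
&\ge0.177-0.417\rho+0.218\rho^2.
\end{align*}
Both quadratics decrease on $[0,1/2]$. Their values at $\rho=1/2$ are $0.00425$ and $0.023$.

In either case, $D_1$ and $D_2$ are not both negative for any $t\in[0,1]$.
\end{proof}

\thmMMS*
\begin{proof}
An agent removed in Step~\ref{s1} receives at least $\alpha$ in every outcome. The remaining agents receive at least $1/8$ in every outcome by Lemma~\ref{lem:expost}. If one of them had $v_i(\R)<\alpha$, then Lemmas~\ref{lem:two} and~\ref{lem:num} would contradict each other.
\end{proof}

\section{\boldmath $1/2$-$\MES$ Ex-ante and $1/6$-$\MMS$ Ex-post}\label{sec:mes}

We first treat instances in which no single good meets an agent's target. The parameter $\nu_i$ below will account for agents and goods that were removed earlier.

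\begin{lemma}\label{lem:half}
Consider $n'$ agents with $\XOS$ valuations and targets $\sigma_i>0$ such that $v_i(g)<\sigma_i$ for all agents $i$ and goods $g$. Suppose that each agent $i$ has a number $\nu_i\in(0,1]$ and a $(\nu_i/n')$-spread random bundle $B_i$ with
\[
\E\,v_i(B_i)\ge(1+\nu_i)\,\sigma_i.
\]
Then some lottery gives every agent $i$ at least $\sigma_i$ in expectation and at least $\sigma_i/3$ in every outcome.
\end{lemma}
\begin{proof}
Scale the valuations so that $\sigma_i=3$. Let $f_i$ be the safety function of $v_i$ with levels $(1,5/2)$, whose offset is $2/3$. Apply Lemma~\ref{lem:fixed} with $X=[0,1]^{n'}$ and
\[
F_i^x=\frac{x_i}{3}\,v_i+\frac35(1-x_i)\Bigl(\frac23+f_i\Bigr).
\]
Fix the resulting $(x,\R)$ and write $F_i=F_i^x$. The second term of $F_i$ is at most $1-x_i$. By (b), every agent has $v_i(\R)\le3$ or $x_i=0$. In both cases $\E_{\R}F_i(\A_i)\le1$, so $\Phi\le n'$ by \eqref{eq:total}.

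Fix an outcome $\A$ and an agent $i$, and write $t=x_i$ and $\nu=\nu_i$. The prices of Lemma~\ref{lem:price} satisfy
\begin{equation}\label{eq:cheap}
\E\,p(B_i)\le\nu.
\end{equation}
This inequality is strict if $t<1$, because then $F_i(\A_i)>0$.

\emph{Ex-ante guarantee.} Suppose that $v_i(\R)<3$. Then $t=1$ by (b), so $F_i=v_i/3$. Lemma~\ref{lem:price} and \eqref{eq:cheap} give
\[
v_i(\A_i)/3\ge\E\,v_i(B_i)/3-\nu\ge1.
\]
This holds in every outcome, a contradiction.

\emph{Ex-post guarantee.} Suppose that $v_i(\A_i)<1$. Then $f_i(\A_i)=0$, and Lemma~\ref{lem:price} gives, for every set $T$,
\begin{equation}\label{eq:gain}
p(T)\ge\frac t3\bigl(v_i(T)-v_i(\A_i)\bigr)+\frac35(1-t)f_i(T).
\end{equation}
If $t\ge3/5$, taking $T=B_i$ yields $\E\,p(B_i)>(2+3\nu)/5\ge\nu$, contrary to \eqref{eq:cheap}.

Now let $t<3/5$. We claim that every bundle $B$ satisfies
\begin{equation}\label{eq:claim}
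p(B)\ge(v_i(B)-1)/5.
\end{equation}
This gives $\E\,p(B_i)\ge(2+3\nu)/5\ge\nu$, contrary to the strict form of \eqref{eq:cheap}.

To prove the claim, let $u$ be a supporting function of $B$, and put $\delta=t/(3-t)\le1/4$. Make each $g\in B$ with $u(g)\ge1$ a part by itself. Pack the other goods greedily into parts of $u$-value in $[2+\delta,3+\delta)$. This leaves a remainder of $u$-value less than $2+\delta$. Let $T$ be a part or the remainder, and put $a=u(T)$.

If $T$ is a singleton part, or if $a\ge5/2$, then $f_i(T)=1$ and $a\le3+\delta$. By \eqref{eq:gain},
\[
p(T)-\frac a5\ge\frac{t(a-1)}3+\frac{3(1-t)}5-\frac a5=\frac{t+(3-a)(3-5t)}{15}\ge\frac{t-\delta(3-5t)}{15}\ge0.
\]
Otherwise $a<5/2$ and $f_i(T)\ge\frac23(a-1)$, so \eqref{eq:gain} gives
\[
p(T)\ge(a-1)(6-t)/15.
\]
For a part we have $a\ge2+\delta=(6-t)/(3-t)$, and this bound is at least $a/5$. For the remainder, this bound and $p(T)\ge0$ together give $p(T)\ge(a-1)/5$. Summing over the parts and the remainder proves \eqref{eq:claim}.
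\end{proof}

We now describe the lottery for general instances. Ignore agents with $\MES_i=0$, and let $n$ count the others. The random bundles that define their shares are still $1/n$-spread. Scale so that $\MES_i=1$, and hence $\APS_i\le1$. Define
\[
\xi_i=\frac1n\sum_{g\in\M}\Bigl(v_i(g)-\frac12\Bigr)^+,\qquad
\sigma_i=\max\Bigl\{\frac12-\xi_i,\ \frac{\APS_i}{2}\Bigr\}\le\frac12.
\]

\begin{enumerate}
\item\label{t1} Visit the agents in uniformly random order. If the best remaining good for agent $i$ is worth at least $\sigma_i$ to her, she takes it and leaves. Otherwise she stays.
\item\label{t2} Apply Lemma~\ref{lem:half}, with targets $\sigma_i$, to the remaining goods and to the agents who stayed and have $\sigma_i>0$.
\end{enumerate}

\begin{lemma}\label{lem:phase}
For every order in Step~\ref{t1}, the hypotheses of Lemma~\ref{lem:half} hold in Step~\ref{t2}.
\end{lemma}
\begin{proof}
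Let $Y$ be the set of goods taken in Step~\ref{t1}, and let $k=|Y|$. Let $n'\le n-k$ be the number of agents in Step~\ref{t2}, and let $i$ be one of them. Since she stayed, every remaining good is worth less than $\sigma_i$ to her.

If $\sigma_i=\APS_i/2$, take the random bundle that defines $\APS_i$, conditioned on avoiding $Y$. It is $1/n'$-spread by Observation~\ref{obs:remove}, and it has value at least $2\sigma_i$. So $\nu_i=1$ works.

Otherwise $\sigma_i=1/2-\xi_i$. Let $B$ be the random bundle that defines $\MES_i$, and put $\nu_i=n'/n$. Then $B\setminus Y$ is $(\nu_i/n')$-spread. By subadditivity,
\[
\E\,v_i(B\setminus Y)\ge1-\frac1n\sum_{g\in Y}v_i(g)\ge1-\xi_i-\frac{k}{2n}=\sigma_i+\frac{n-k}{2n}\ge(1+\nu_i)\sigma_i.\qedhere
\]
\end{proof}

\thmMES*
\begin{proof}
Fix an agent $i$ and condition on the order. Whether she leaves or stays, she receives at least $\sigma_i$ in expectation, and at least $\sigma_i/3\ge\APS_i/6$ in every outcome. This proves the ex-post guarantee.

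Let $d$ be the number of goods worth at least $1/2$ to her. In position $j\le d$ of the order, she takes a good at least as valuable as her $j$th best. If $d\ge n$, she therefore always receives at least $1/2$. If $d<n$, the first $d$ positions contribute at least $\xi_i+d/(2n)$ to her expectation. Each other position gives her at least $\sigma_i\ge1/2-\xi_i$ in expectation. Her expected value is thus at least
\[
\xi_i+\frac d{2n}+\Bigl(1-\frac dn\Bigr)\Bigl(\frac12-\xi_i\Bigr)=\frac12+\frac dn\,\xi_i\ge\frac12.\qedhere
\]
\end{proof}

\section{Future Directions}

For $\XOS$ valuations with equal entitlements, we have determined the best ex-ante constants that are compatible with a constant ex-post guarantee. Our ex-post ratios remain below the best deterministic ratio.

\begin{question}
What is the largest ex-post ratio compatible with $(1-1/e)$-$\MMS$ ex-ante, or with $1/2$-$\MES$ ex-ante? Is it as large as the best ratio for deterministic allocations?
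\end{question}

Our ex-ante bounds match Lemmas~\ref{lem:upper1} and~\ref{lem:upper2} as $n$ grows, but not for each fixed $n$. Our proofs also rely on a fixed-point theorem and on exact welfare maximization.

\begin{question}
Can the ratios $1-(1-1/n)^n$ and $n/(2n-1)$ be attained for every $n$ with a constant ex-post guarantee? Can lotteries like ours be found in polynomial time with demand queries?
\end{question}

Finally, we use equal entitlements when removing single goods, and we use the $\XOS$ structure when pricing bundles.

\begin{question}
What are the optimal ex-ante ratios compatible with a constant ex-post guarantee for subadditive valuations, and for $\XOS$ valuations with unequal entitlements?
\end{question}

\begin{thebibliography}{99}\small

\bibitem{AMSS23} H. Akrami, K. Mehlhorn, M. Seddighin, and G. Shahkarami. Randomized and deterministic maximin-share approximations for fractionally subadditive valuations. arXiv:2308.14545, 2023.

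\bibitem{AFSV24} H. Aziz, R. Freeman, N. Shah, and R. Vaish. Best of both worlds: Ex ante and ex post fairness in resource allocation. \emph{Operations Research}, 2024.

\bibitem{BEF22} M. Babaioff, T. Ezra, and U. Feige. On best-of-both-worlds fair-share allocations. In \emph{WINE}, 2022.

\bibitem{BEF24} M. Babaioff, T. Ezra, and U. Feige. Fair-share allocations for agents with arbitrary entitlements. \emph{Mathematics of Operations Research}, 49(4):2180--2211, 2024.

\bibitem{BF24} M. Babaioff and U. Feige. Share-based fairness for arbitrary entitlements. arXiv:2405.14575, 2024.

\bibitem{Bud11} E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6):1061--1103, 2011.

\bibitem{DS06} S. Dobzinski and M. Schapira. An improved approximation algorithm for combinatorial auctions with submodular bidders. In \emph{SODA}, 2006.

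\bibitem{Fei09} U. Feige. On maximizing welfare when utility functions are subadditive. \emph{SIAM Journal on Computing}, 39(1):122--142, 2009.

\bibitem{Fei26} U. Feige. On best of both worlds allocations with subadditive valuations. arXiv:2609.33588, 2026.

\bibitem{FF26} U. Feige and A. Fine. Constant-MMS allocations with subadditive valuations. arXiv:2612.31277, 2026.

\bibitem{FG25} U. Feige and V. Grinberg. Fair allocations with subadditive and XOS valuations. In \emph{EC}, pages 160--185, 2025.

\bibitem{GHS22} M. Ghodsi, M. Hajiaghayi, M. Seddighin, S. Seddighin, and H. Yami. Fair allocation of indivisible goods: Beyond additive valuations. \emph{Artificial Intelligence}, 303:103633, 2022.

\bibitem{HZ79} A. Hylland and R. Zeckhauser. The efficient allocation of individuals to positions. \emph{Journal of Political Economy}, 87(2):293--314, 1979.

\bibitem{Kak41} S. Kakutani. A generalization of Brouwer's fixed point theorem. \emph{Duke Mathematical Journal}, 8(3):457--459, 1941.

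\bibitem{LS26} B. Li and A. Sun. Toward constant-factor maximin share guarantees for subadditive valuations. arXiv:2611.05073, 2026.

\bibitem{Neg60} T. Negishi. Welfare economics and existence of an equilibrium for a competitive economy. \emph{Metroeconomica}, 12:92--97, 1960.

\bibitem{SS24} M. Seddighin and S. Seddighin. Improved maximin guarantees for subadditive and fractionally subadditive fair allocation problem. \emph{Artificial Intelligence}, 327:104049, 2024.

\bibitem{PM27} \emph{Approximate APS allocations for XOS valuations by maximizing price-margins}. arXiv:2612.42896.

\bibitem{CF26} \emph{Constant-factor maximin share allocations over subadditive valuations}. arXiv:2612.35816.

\end{thebibliography}
\end{document}
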